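\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\title{State synchronization without lag of continuous-time multi-agent
systems in the presence of unknown, linearly related communication delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a multi-agent system (MAS) with unknown
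communication delays can be synchronized on all free trajectories of its
agents, without lag and without a common clock. The agents are identical,
linear, stabilizable and detectable. The directed graph is arbitrary but
known, and each link supplies a relative output and a message. The delays are
constant and arbitrarily large, and each is a known integer combination of
unknown parameters. We give necessary and sufficient conditions, with explicit
designs, for both linear and nonlinear finite-dimensional time-invariant
protocols. The conditions concern the total delays of the walks that leave a
root agent. If the non-decaying trajectories are polynomials, linear protocols
need a formula of matching degree that extrapolates these delays to zero.
Otherwise they need walks of equal delay to all agents. Nonlinear protocols
need at most an extrapolation formula of degree one, whose coefficients must
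be integers if the agents have an undamped oscillation. For non-constant
trajectories on a strongly connected graph, the conditions say that every link
delay is a real, or an integer, combination of cycle delays.
\end{abstract}

\section{Introduction}

Synchronization asks a group of agents to agree on a common trajectory by
means of local information. In formation flight, vehicle platoons and networks
of oscillators, this trajectory is a motion, and information reaches each agent
with a communication delay. A moving neighbor is then seen where it no longer
is, so the usual coupling signals do not vanish when the agents agree.

The literature offers three responses. The first allows unknown delays and
settles for a constant trajectory \cite{noj2021,zhang}. The second assumes that
the delays are known and compensates for them by prediction \cite{fang,liuliu}.
The third is \emph{delayed synchronization} \cite{chopra}, where each agent may
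lag behind its neighbors. Liu, Saberi, Stoorvogel and Li \cite{source} removed
the delays of a directed spanning tree by shifting the time of each agent. This
\emph{delay-free transformation} gives delayed synchronization on non-constant
trajectories for arbitrarily large unknown delays (see \cite{noj2020} for a
scale-free version), but the lags remain. Recently, Barkai and Mor\u{a}rescu
\cite{barkai} showed for standard diffusive protocols that arbitrarily small
transmission delays destroy agreement on a prescribed periodic trajectory. They
point to unknown delays as the difficult case for a redesign.

Unknown delays are, however, often related to each other. The two directions of
a link may have the same delay, or several links may use the same hardware.
Such relations are familiar in clock synchronization. There the shifting
argument limits what can be learned about one-way delays
\cite{freris,lundelius}, and the delay of a symmetric link is taken to be half
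a round trip \cite{mills}. The same shifts show that the dynamics of a network
depends only on sums of delays around cycles \cite{lucken}. For chaotic units,
synchronization without lag has been linked to the greatest common divisor of
the cycle lengths \cite{englert,kanter}. These works do not decide which agents
can be synchronized, on which graphs, and by which class of protocols.

In this paper we decide this for identical linear agents, for every directed
graph, and for every set of homogeneous linear relations with integer
coefficients among the delays. Protocols are finite-dimensional and
time-invariant, and must preserve the free trajectories of the agents. There
are three contributions.
\begin{itemize}
\item We give a necessary and sufficient condition for linear protocols to
remove the lag under arbitrarily large delays (Theorem \ref{thm-lin}). The
design applies the delay-free transformation to a tree of \emph{walks} in the
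graph. The converse shows that no linear protocol succeeds where this design
fails.
\item We give the corresponding condition for nonlinear protocols (Theorem
\ref{thm-non}). It is weaker, and on some graphs strictly so.
\item For strongly connected graphs we reduce the conditions to linear algebra
over $\R$ or $\Z$, and show that shrinking the uncertainty to a small open set
does not help linear protocols (Theorem \ref{thm-strong}).
\end{itemize}

Our designs use the graph and the relations among the delays, and each agent
must receive its incoming links separately. On the trees of \cite{source} the
last requirement is automatic. In general it cannot be dropped for linear
protocols: if incoming signals are summed with uncertain weights, and the
weighted delays have at least two degrees of freedom, then only constant
trajectories can be preserved (Theorem \ref{thm-sum}).

\medskip\noindent
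{\bf Notations and definitions}:
We write $A\T$ for the transpose of $A$, $\col$ for stacking, and $\mathrm{i}$
for the imaginary unit. A matrix is Hurwitz if all its eigenvalues have
negative real part. The order of a pole of a matrix function is the largest
order among its entries.

A directed graph $\mathcal{G}$ has nodes $1,\ldots,N$, with $N\geq2$, and no
self-loops. The edge $e=(j,i)$ carries information from $j$ to $i$. A
\emph{walk} is a finite sequence of consecutive edges, with repetitions
allowed. The empty walk leads from a node to itself. A \emph{root} is a node
with a walk to every node, and $\mathcal{G}$ is \emph{strongly connected} if
every node is a root. Given positive edge weights $a_{ij}$, the Laplacian $L$
is defined by $(Lb)_i=\sum_j a_{ij}(b_i-b_j)$. It has rank $N-1$ if
$\mathcal{G}$ has a root \cite{ren}.

\section{Problem formulation}

The MAS consists of the agents
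\begin{equation}\label{agent}
\dot x_i(t)=Ax_i(t)+Bu_i(t),\qquad y_i(t)=Cx_i(t),\qquad i=1,\ldots,N,
\end{equation}
with state $x_i(t)\in\R^n$, input $u_i(t)$ and output $y_i(t)$.

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable, $(A,C)$ is detectable, and $A$ is not Hurwitz.
\end{assumption}

We use coordinates in which $A=\diag(A_+,A_-)$, where $A_-$ is Hurwitz and all
eigenvalues of $A_+$ lie in the closed right half plane. The first block of a
state $x$ is $x^+$, and that of $B$ is $B_+$. No nonzero solution of
$\dot w=A_+w$ tends to zero.

The edge $e=(j,i)$ has a constant delay $\tau_e=\tau_{ij}$. Prior knowledge of
the delays is described as follows.

\begin{definition}
A \emph{delay structure} assigns a known label $\alpha_e=\alpha_{ij}\in\Z^d$ to
each edge, such that the open cone
\[
\Theta=\{\theta\in\R^d:\ \alpha_e\T\theta>0\text{ for all }e\}
\]
is nonempty. The delays are $\tau_e=\alpha_e\T\theta$, where $\theta\in\Theta$
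is unknown. The label $\alpha(W)$ of a walk $W$ is the sum of the labels of its
edges, and its total delay is $\tau(W)=\alpha(W)\T\theta$.
\end{definition}

Independent delays correspond to distinct unit vectors as labels, symmetric
delays to one unit vector for each pair of opposite edges, and a uniform delay
to $d=1$ and $\alpha_e=1$. Any set of homogeneous linear relations with integer
coefficients that admits positive delays can be put in this form.

Over each edge $(j,i)$, agent $i$ receives the relative output
\begin{equation}\label{zeta}
\zeta_{ij}(t)=y_i(t)-y_j(t-\tau_{ij})
\end{equation}
and the delayed protocol state of agent $j$. A \emph{protocol} has the form
\begin{equation}\label{prot}
\begin{pmatrix}\dot\chi_i(t)\\ u_i(t)\end{pmatrix}
=f_i\Big(\chi_i(t),\ \big(\zeta_{ij}(t),\chi_j(t-\tau_{ij})\big)_{j}\Big),
\end{equation}
where $j$ runs over the edges $(j,i)$, the state $\chi_i$ has any finite
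dimension, and $f_i$ is locally Lipschitz. The maps $f_i$ may depend on
$(A,B,C)$, the graph and the labels, but not on $\theta$. Initial conditions
for $(x_i,\chi_i)$ are arbitrary continuous functions on $[-\max_e\tau_e,0]$.
In particular, the agents share no clock.

\begin{definition}
A protocol achieves \emph{synchronization without lag} at $\theta$ if
\begin{itemize}
\item[(S1)] every solution exists for all $t\geq0$ and satisfies
$x_i(t)-x_j(t)\to0$ for all $i,j$, and
\item[(S2)] for every solution $w$ of $\dot w=Aw$, some initial condition gives
$x_i(t)-w(t)\to0$ for all $i$.
\end{itemize}
\end{definition}

Requirement (S2) excludes protocols that reach agreement by stopping the motion.

\begin{problem}\label{p1}
Given the agents \eqref{agent}, a graph and a delay structure, find a protocol
\eqref{prot} with linear maps $f_i$ that achieves synchronization without lag
for every $\theta\in\Theta$.
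\end{problem}

\begin{problem}\label{p2}
Given the same data, find a protocol \eqref{prot}, possibly nonlinear, that
achieves synchronization without lag for every $\theta\in\Theta$.
\end{problem}

Solvability will be expressed through the following conditions.

\begin{definition}
Fix a node $r$, and let $S_i\subset\Z^d$ be the set of labels of the walks from
$r$ to $i$. We say that $r$ satisfies
\begin{itemize}
\item[(E)] if $S_1,\ldots,S_N$ have a common element;
\item[(P$_k$)] if for every $i$ there are finitely many points
$\beta_l\in S_i$ and real numbers $c_l$ such that
\begin{equation}\label{extrap}
\sum_l c_l\,\varphi(\beta_l)=\varphi(0)
\quad\text{for all polynomials $\varphi$ on $\R^d$ of degree less than $k$;}
\end{equation}
\item[(Z)] if (P$_2$) holds with integers $c_l$.
\end{itemize}
\end{definition}

Condition (P$_1$) says that $r$ is a root, and (P$_2$) says that $0$ is an
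affine combination of points of each $S_i$. Theorems \ref{thm-lin} and
\ref{thm-non} state that the problems are solvable exactly when some node
satisfies the condition in this table.
\begin{center}
\begin{tabular}{l|c|c}
$A_+$ & Problem \ref{p1} & Problem \ref{p2}\\ \hline
zero & (P$_1$) & (P$_1$)\\
nilpotent, with largest Jordan block of size $k\geq2$ & (P$_k$) & (P$_2$)\\
not nilpotent, with no nonzero imaginary eigenvalue & (E) & (P$_2$)\\
with a nonzero imaginary eigenvalue & (E) & (Z)
\end{tabular}
\end{center}

\begin{remark}\label{rem-facts}
We will use three elementary facts.
\begin{itemize}
\item[(i)] By duality in the space of polynomials of degree less than $k$,
\eqref{extrap} can be satisfied at $i$ if and only if every such polynomial
that vanishes on $S_i$ also vanishes at $0$.
\item[(ii)] Concatenation of walks gives $S_r+S_i\subset S_i$. A polynomial
that vanishes at all tuples of nonnegative integers is zero. Hence a polynomial
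that vanishes on $S_i$ vanishes on $S_i+\spn S_r$.
\item[(iii)] (E) implies (Z). Indeed, if $\beta\in S_r\cap S_i$, then
$2\beta\in S_i$, and we take the coefficients $2$ and $-1$ at $\beta$ and
$2\beta$.
\end{itemize}
\end{remark}

\section{Synchronization without lag by linear protocols}

In this section we first extend the delay-free transformation to walks. We then
study the poles of an arbitrary linear closed loop, and finally solve Problem
\ref{p1}.

\subsection{Delay-free transformation along walks}

Let $\mathcal{T}$ be a finite set of walks from a node $r$ that contains all
initial segments of its members, including the empty walk $o$. Every other
$W\in\mathcal{T}$ consists of a parent $W'\in\mathcal{T}$ followed by an edge
$(j,i)$. So $\mathcal{T}$ is a directed tree, whatever the graph is. For each
$W\in\mathcal{T}$, the agent at which $W$ ends runs a state $\chi_W\in\R^n$:
\begin{equation}\label{obs}
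\begin{aligned}
\dot\chi_o(t)&=A\chi_o(t)+Bu_r(t),\\
\dot\chi_W(t)&=A\chi_W(t)+Bu_i(t)
+K\big[C\chi_W(t)-C\chi_{W'}(t-\tau_{ij})-\zeta_{ij}(t)\big],
\end{aligned}
\end{equation}
where $A+KC$ is Hurwitz. As in \cite{noj2020,scardovi}, the input cancels from
the difference $\eps_W=x_i-\chi_W$ (with $i=r$ for $W=o$). We get
$\dot\eps_o=A\eps_o$ and
\begin{equation}\label{virt}
\dot\eps_W(t)=A\eps_W(t)+KC\big[\eps_W(t)-\eps_{W'}(t-\tau_{ij})\big].
\end{equation}
This is a MAS on a directed tree, to which the transformation of \cite{source}
applies. Let
\begin{equation}\label{w}
w(t)=e^{At}\big(x_r(0)-\chi_o(0)\big).
\end{equation}

\begin{lemma}\label{lem-tree}
For any delays and inputs, $\eps_W(t)-w(t-\tau(W))\to0$ exponentially for every
$W\in\mathcal{T}$. Given $\gamma>0$, the matrix $K$ can be chosen such that,
in addition, $\eps_W^+(t)-w^+(t-\tau(W))=O(e^{-\gamma t})$.
\end{lemma}

\begin{proof}
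Put $\eta_W(t)=\eps_W(t+\tau(W))-w(t)$ for $t\geq0$. Since
$\tau(W)=\tau(W')+\tau_{ij}$, we have
\[
\eta_o=0,\qquad \dot\eta_W=(A+KC)\eta_W-KC\eta_{W'} .
\]
This is a cascade of Hurwitz systems without delays, which proves the first
claim. The cascade passes to the quotient by the unobservable subspace of
$(A,C)$. On this quotient we can give all eigenvalues of $A+KC$ real part less
than $-\gamma$. By detectability, the unobservable subspace lies in
$\{x^+=0\}$. So $A+KC$ is then Hurwitz and $\eta_W^+=O(e^{-\gamma t})$.
\end{proof}

\subsection{Poles of a linear closed loop}

Consider now any linear protocol \eqref{prot}. With $\xi_i=\col(x_i,\chi_i)$
and $\xi=\col(\xi_i)$, the closed loop is
\begin{equation}\label{cl}
\dot\xi(t)=\bar A_0\xi(t)+\sum_e\bar A_e\xi(t-\tau_e).
\end{equation}
Here $\bar A_0$ is block diagonal, and for $e=(j,i)$ the matrix $\bar A_e$ is
zero outside block $(i,j)$. Write $x_i=H_i\xi$ and define
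\[
\Delta(s,\theta)=sI-\bar A_0-\sum_e e^{-s\alpha_e\T\theta}\bar A_e,
\qquad R_i(s,\theta)=H_i\Delta(s,\theta)^{-1}.
\]
The function $R_i$ is meromorphic in $s$. Let $R_{ir}$ be its block column
belonging to agent $r$. The Neumann series gives
\begin{equation}\label{series}
R_{ir}(s,\theta)=\sum_{W\text{ from $r$ to $i$}}G_W(s)\,
e^{-s\alpha(W)\T\theta},
\end{equation}
with rational matrices $G_W$ that do not depend on $\theta$. For large real
$s$, the series converges absolutely and uniformly over complex $\theta$ with
real part in $\Theta$. It can therefore be differentiated termwise in $\theta$.

\begin{lemma}\label{lem-poles}
Suppose a linear protocol achieves synchronization without lag on a nonempty
open set $\Theta_0\subset\Theta$. Let $\lambda$ be an eigenvalue of $A_+$ with
a Jordan block of size $k$. Then:
\begin{itemize}
\item[(a)] for $\theta\in\Theta_0$, no $R_i-R_j$ has a pole in the closed right
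half plane;
\item[(b)] for $\theta\in\Theta_0$, every $R_i$ has a pole of order at least
$k$ at $\lambda$;
\item[(c)] there is a $\theta^0\in\Theta_0$ at which no partial derivative in
$\theta$, of any order, of any $R_i-R_j$ has a pole at $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\operatorname{Re}s_0\geq0$. For every vector $v$, the function
$\xi(t)=\Res_{s=s_0}e^{st}\Delta(s,\theta)^{-1}v$ solves \eqref{cl}. By (S1),
applied to its real and imaginary parts, $(H_i-H_j)\xi(t)\to0$. This function
is $e^{s_0t}$ times a polynomial, so it is identically zero. Hence the
principal part of $R_i-R_j$ at $s_0$ vanishes.

(b) Take a real solution $w$ of $\dot w=Aw$ whose Laplace transform $\hat w$
has a pole of order at least $k$ at $\lambda$. By (S2), some solution of
\eqref{cl} has $x_i-w\to0$. The Laplace transform of $x_i$ is $R_ib$, where $b$
is an entire function determined by the initial condition. The transform of a
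continuous function that tends to zero is analytic for $\operatorname{Re}s>0$,
and is $o(1/\operatorname{Re}s)$ as $\operatorname{Re}s\downarrow0$. So the
meromorphic function $R_ib-\hat w$ has no pole at $\lambda$, and (b) follows.

(c) Choose $\theta^0\in\Theta_0$ to minimize the multiplicity $m$ of $\lambda$
as a zero of $\det\Delta(\cdot,\theta)$. Then
$\det\Delta=(s-\lambda)^mq(s,\theta)$, with $q$ analytic and
$q(\lambda,\theta^0)\neq0$. So $(s-\lambda)^m(R_i-R_j)$ is jointly analytic
near $(\lambda,\theta^0)$, and the Laurent series of $R_i-R_j$ at $\lambda$ can
be differentiated termwise in $\theta$. By (a), its negative coefficients
vanish for all real $\theta$ near $\theta^0$.
\end{proof}

The next lemma uses large delays to separate the terms of \eqref{series}. It is
related to the classical criteria for delay-independent stability \cite{hale}.

\begin{lemma}\label{lem-sep}
Let $p,q\in\C[s,z]$ be coprime, with $q(\cdot,0)\not\equiv0$, and expand
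$D=p/q=\sum_{m\geq0}D_m(s)z^m$. Let $\lambda\neq0$ and
$\operatorname{Re}\lambda\geq0$.
\begin{itemize}
\item[(a)] If, for every $h>0$, the function $D(s,e^{-hs})$ has no pole in the
closed right half plane, then no $D_m$ has a pole at $\lambda$.
\item[(b)] If no $D_m$ has a pole at $\lambda$, then $D(s,e^{-hs})$ has a pole
at $\lambda$ for at most countably many $h>0$.
\end{itemize}
\end{lemma}

\begin{proof}
By coprimeness, $p(\lambda,\cdot)$ and $q(\lambda,\cdot)$ are not both the zero
polynomial. Since $\lambda\neq0$, a nonzero polynomial in $z$ vanishes at
$z=e^{-h\lambda}$ for at most countably many $h$.

For (b), the identity $p=q\sum D_mz^m$ shows that $q(\lambda,\cdot)\equiv0$
would imply $p(\lambda,\cdot)\equiv0$. So $q(\lambda,\cdot)\not\equiv0$, and
the claim follows.

For (a), it suffices to show $q(\lambda,0)\neq0$, because the denominator of
$D_m$ divides a power of $q(s,0)$. Suppose $q(\lambda,0)=0$. We have
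$q(\lambda,\cdot)\not\equiv0$, since otherwise $D(s,e^{-hs})$ has a pole at
$\lambda$ for some $h$. By Puiseux's theorem there are an integer $b\geq1$ and
a function $\psi$, holomorphic near $0$, with
\[
\psi(0)=\lambda,\qquad q(\psi(v),v^b)=0 .
\]
The function $\psi$ is not constant, because $q(\lambda,\cdot)\not\equiv0$. The
polynomials $p$ and $q$ have finitely many common zeros. Fix a large $\rho>0$
such that none of them has $|z|=e^{-b\rho}$.

Put $u=\rho+\mathrm{i}\omega$ and $\phi(\omega)=\arg\psi(e^{-u})$. This
function of $\omega\in\R$ is continuous, $2\pi$-periodic, and close to
$\arg\lambda\in[-\pi/2,\pi/2]$. There is an $\omega_0$ with
$|\phi(\omega_0)|<\pi/2$. This is clear if $\operatorname{Re}\lambda>0$. If
$\operatorname{Re}\lambda=0$, it holds because the non-constant harmonic
function $\arg\psi$ takes values on both sides of $\arg\lambda$ on every small
circle around $0$.

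Along $\omega=\omega_0+2\pi l$ with integers $l\to\pm\infty$, we have
$\arg u\to\pm\pi/2$. So $\arg u-\phi(\omega)$ changes sign and has a zero. At
this zero put $s_0=\psi(e^{-u})$ and $h=bu/s_0$. Then
$\operatorname{Re}s_0>0$, $h$ is real and positive, and $e^{-hs_0}=e^{-bu}$.
Hence $q(s_0,e^{-hs_0})=0$, while $p(s_0,e^{-hs_0})\neq0$ by the choice of
$\rho$. So $D(s,e^{-hs})$ has a pole at $s_0$, a contradiction.
\end{proof}

\subsection{Solvability}

\paragraph{Protocol design:}
For each agent $i$ we select walks $W_l$ from $r$ to $i$ and coefficients
$c_l$; their dependence on $i$ is suppressed. Under (E), we take one walk, whose
label is a fixed common element $\beta$ of the sets $S_i$, with coefficient
$1$. Under (P$_k$), we take walks with the labels $\beta_l$ and the
coefficients $c_l$ of \eqref{extrap}, in the manner of Richardson
extrapolation. Let $\mathcal{T}$ consist of all selected walks and their
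initial segments. The protocol is \eqref{obs} together with
\begin{equation}\label{ulin}
u_i(t)=F\sum_l c_l\,\chi_{W_l}(t),
\end{equation}
where $A+BF$ is Hurwitz.

\begin{theorem}\label{thm-lin}
Consider a MAS \eqref{agent}, \eqref{zeta} satisfying Assumption \ref{ass},
with any directed graph and any delay structure.
\begin{enumerate}
\item If $A_+$ has a nonzero eigenvalue, then Problem \ref{p1} is solvable if
and only if some node $r$ satisfies \textup{(E)}.
\item If $A_+$ is nilpotent with largest Jordan block of size $k$, then Problem
\ref{p1} is solvable if and only if some node $r$ satisfies \textup{(P$_k$)}.
\end{enumerate}
When the condition holds, protocol \eqref{obs}, \eqref{ulin} solves the
problem with exponential convergence. The synchronized trajectory is
$x_s(t)=w(t-\beta\T\theta)$ in case 1 and $x_s(t)=w(t)$ in case 2, with $w$
given by \eqref{w}.
\end{theorem}

\begin{proof}
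Step 1) Sufficiency.

We claim that $\sum_lc_l\eps_{W_l}-x_s\to0$ exponentially. In case 1 this is
Lemma \ref{lem-tree}. In case 2, the block $w^+$ is a polynomial of degree less
than $k$, and the other block of $w$ decays exponentially. Applying
\eqref{extrap} to $\varphi(\alpha)=w^+(t-\alpha\T\theta)$ gives
$\sum_lc_lw^+(t-\tau(W_l))=w^+(t)$, and the claim again follows from Lemma
\ref{lem-tree}. Since $\sum_lc_l=1$,
\[
\frac{d}{dt}(x_i-x_s)=(A+BF)(x_i-x_s)-BF\Big(\sum_lc_l\eps_{W_l}-x_s\Big).
\]
So $x_i-x_s\to0$ exponentially. This gives (S1), and also (S2) because $w(0)$
is arbitrary.

\smallskip
Step 2) Necessity in case 2.

Apply Lemma \ref{lem-poles} with $\lambda=0$ and work at the point $\theta^0$.
By parts (a) and (b), there is a node $r$ such that every $R_{ir}$, and in
particular $R_{rr}$, has a pole of order at least $k$ at $0$.

Suppose (P$_k$) fails for $r$ at the node $i$. By Remark \ref{rem-facts}(i),
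some polynomial $\varphi$ of degree less than $k$ vanishes on $S_i$ and has
$\varphi(0)=1$. Let $\Pi$ be a linear projection of $\R^d$ with kernel
$\spn S_r$, and replace $\varphi$ by $\varphi\circ\Pi$. By Remark
\ref{rem-facts}(ii), we then have
\[
\varphi=0\ \text{ on }S_i,\qquad \varphi=1\ \text{ on }S_r .
\]
The operator $\Phi=s^{k-1}\varphi(-s^{-1}\partial_\theta)$ is a polynomial in
$s$ and $\partial_\theta$, and it multiplies $e^{-s\alpha\T\theta}$ by
$s^{k-1}\varphi(\alpha)$. So \eqref{series} gives
\[
\Phi(R_{rr}-R_{ir})=s^{k-1}R_{rr}
\]
for large real $s$, and hence as an identity of meromorphic functions of $s$.
The left side has no pole at $0$ by Lemma \ref{lem-poles}(c), but the right
side has one. This contradiction proves (P$_k$).

\smallskip
Step 3) Necessity in case 1.

Let $\lambda\neq0$ be an eigenvalue of $A_+$. For $\beta\in\Z^d$, let
$G_{ir}^\beta$ be the sum of the $G_W$ over all walks from $r$ to $i$ with
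label $\beta$. This sum is finite, because all delays are positive.

Let $\kappa\in\Theta\cap\Z^d$ and $h>0$. Then
$R_{ir}(s,h\kappa)=R_{ir}^\kappa(s,e^{-hs})$, where
\begin{equation}\label{ray}
R_{ir}^\kappa(s,z)=\sum_\beta G_{ir}^\beta(s)\,z^{\beta\T\kappa}
\end{equation}
is rational in $(s,z)$. Its entries have a common denominator that equals
$\det(sI-\bar A_0)$ at $z=0$, so Lemma \ref{lem-sep} can be applied entrywise.
By Lemma \ref{lem-poles}(b), $R_1(s,h\kappa)$ has a pole at $\lambda$ for every
$h>0$. By Lemma \ref{lem-sep}(b), there are therefore $r$ and $\beta$ such that
$G_{1r}^\beta$ has a pole at $\lambda$. Fix them.

Now choose a new $\kappa\in\Theta\cap\Z^d$ such that
$\alpha(W)\T\kappa=\beta\T\kappa$ holds only for walks with label $\beta$. To
find it, take a closed ball in $\Theta$. The walks with
$\alpha(W)\T\theta=\beta\T\theta$ for some $\theta$ in this ball have bounded
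length. So only finitely many hyperplanes must be avoided, and we can take an
integer multiple of a suitable rational point of the ball.

For this $\kappa$, the matrix $G_{1r}^\beta-G_{ir}^\beta$ is the coefficient of
$z^{\beta\T\kappa}$ in $R_{1r}^\kappa-R_{ir}^\kappa$. By Lemmas
\ref{lem-poles}(a) and \ref{lem-sep}(a), it has no pole at $\lambda$. Hence
$G_{ir}^\beta$ has a pole at $\lambda$ for every $i$. In particular
$G_{ir}^\beta\neq0$, so $\beta\in S_i$ for every $i$. This is (E).
\end{proof}

\begin{remark}
Steps 2 and 3 use only the block structure of \eqref{cl}. The conditions thus
remain necessary if each agent measures its own full state and the delayed full
states of its neighbors. Step 2 needs only a nonempty open set of parameters
$\theta$.
\end{remark}

\section{Synchronization without lag by nonlinear protocols}

A nonlinear protocol can first learn the total delays of the walks that end at
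an agent, and then compensate for them. The first task uses only (P$_2$). The
second must be done with relative measurements, and this is where the integers
enter.

\paragraph{Protocol design:}
Let $r$ satisfy (P$_2$). For each $i$, select walks $W_1,\ldots,W_q$ from $r$
to $i$ and coefficients with
\begin{equation}\label{aff}
\sum_lc_l=1,\qquad \sum_lc_l\,\alpha(W_l)=0 .
\end{equation}
Take the $c_l$ to be integers if (Z) holds. Let $\mathcal{T}$ consist of these
walks and their initial segments. Fix $\mu>0$ larger than the real parts of all
eigenvalues of $A$. We use \eqref{obs}, with $K$ given by Lemma \ref{lem-tree}
for $\gamma=6\mu$. Next to each $\chi_W$ we run a scalar clock with arbitrary
initial condition:
\begin{equation}\label{clock}
\dot\sigma_o(t)=1,\qquad
\dot\sigma_W(t)=1-7\mu\big[\sigma_W(t)-\sigma_{W'}(t-\tau_{ij})\big].
\end{equation}
For $T\in\R^q$ and $\nu>0$, define
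\begin{gather*}
M(T)=\col_l\big(e^{-A_+T_1}-e^{-A_+T_l}\big),\qquad Q(T)=I-e^{-A_+T_1},\\
\Gamma(T,\nu)=Q(T)\big(M(T)\T M(T)+\nu I\big)^{-1}M(T)\T .
\end{gather*}
The term $\nu I$ is a Tikhonov regularization, needed because the rank of
$M(T)$ depends on $T$. Agent $i$ applies
\begin{equation}\label{unon}
\begin{gathered}
\hat T_l=\sum_mc_m\sigma_{W_m}-\sigma_{W_l},\qquad
\nu=e^{-2\mu\sigma_{W_1}},\\
u_i=F_+\Big[\chi_{W_1}^+-\Gamma(\hat T,\nu)\,
\col_l\big(\chi_{W_l}^+-\chi_{W_1}^+\big)\Big],
\end{gathered}
\end{equation}
where $A_++B_+F_+$ is Hurwitz. This is a protocol \eqref{prot} with smooth maps
$f_i$.

\begin{theorem}\label{thm-non}
Consider a MAS \eqref{agent}, \eqref{zeta} satisfying Assumption \ref{ass},
with any directed graph and any delay structure. Problem \ref{p2} is solvable
if and only if some node satisfies
\begin{enumerate}
\item \textup{(Z)}, if $A$ has a nonzero eigenvalue on the imaginary axis;
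\item \textup{(P$_2$)}, if $A$ has no such eigenvalue and $A_+\neq0$;
\item \textup{(P$_1$)}, if $A_+=0$.
\end{enumerate}
When the condition holds, protocol \eqref{obs}, \eqref{clock}, \eqref{unon}
solves the problem in cases 1 and 2, and protocol \eqref{obs}, \eqref{ulin}
solves it in case 3. The synchronized trajectory is \eqref{w}.
\end{theorem}

\begin{proof}
Sufficiency in case 3 follows from Theorem \ref{thm-lin}. Steps 1 and 2 prove
sufficiency in the other cases, and Steps 3 to 5 prove necessity.

\smallskip
Step 1) For $T_l=\tau(W_l)$ we have $\ker M(T)\subset\ker Q(T)$.

By \eqref{aff}, $\sum_lc_lT_l=0$. If all $T_l$ are equal, then they are zero
and $Q(T)=0$. Otherwise let $D=T_l-T_1\neq0$ for some $l$. The complexified
kernel of $M(T)$ is invariant under $A_+$. It is therefore enough to consider a
vector $v\neq0$ in this kernel that lies in the generalized eigenspace of one
eigenvalue $\lambda$.

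From $e^{-A_+D}v=v$ we get $e^{-\lambda D}=1$, so $\lambda$ lies on the
imaginary axis. On this generalized eigenspace, $e^{-A_+D}-I$ is then an
invertible map times $A_+-\lambda I$. Hence $A_+v=\lambda v$. If $\lambda=0$,
then $Q(T)v=0$. If $\lambda\neq0$, we are in case 1 and the $c_l$ are integers.
Since $M(T)v=0$, all the numbers $e^{-\lambda T_l}$ are equal, and so
\[
e^{-\lambda T_1}=\prod_l\big(e^{-\lambda T_l}\big)^{c_l}
=e^{-\lambda\sum_lc_lT_l}=1 .
\]
Again $Q(T)v=0$.

\smallskip
Step 2) Convergence.

The variables $\eps_W$ and $\sigma_W$ satisfy the linear equations
\eqref{virt} and \eqref{clock}, which do not involve the inputs. By
\eqref{unon}, $u_i$ equals $F_+x_i^+$ plus a continuous function of these
variables. So all solutions exist for all $t\geq0$.

The differences $\eta_W(t)=\sigma_W(t+\tau(W))-\sigma_o(t)$ satisfy $\eta_o=0$
and $\dot\eta_W=-7\mu(\eta_W-\eta_{W'})$. Thus
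$\sigma_W(t)=\sigma_o(0)+t-\tau(W)+O(e^{-6\mu t})$. By \eqref{aff},
$\hat T=T+O(e^{-6\mu t})$. Moreover, $\nu(t)e^{2\mu t}$ has a positive limit.
Write $M=M(T)$ and $Q=Q(T)$. Lemma \ref{lem-tree} gives
\begin{equation}\label{est}
\chi_{W_1}^+=x_i^+-w^++Qw^++O(e^{-6\mu t}),\qquad
\col_l\big(\chi_{W_l}^+-\chi_{W_1}^+\big)=Mw^++O(e^{-6\mu t}).
\end{equation}
By Step 1, $Q=XM$ for some matrix $X$. The singular value decomposition shows
that $M(M\T M+\nu I)^{-1}$ is bounded uniformly in $\nu>0$. Hence
\[
\Gamma(T,\nu)M-Q=-\nu XM(M\T M+\nu I)^{-1}=O(\nu).
\]
For $\nu\leq1$ and first arguments in a bounded set, $\Gamma$ has norm
$O(\nu^{-1})$, and its Lipschitz constant in the first argument is
$O(\nu^{-2})$. Since $w^+=O(e^{\mu t})$, we obtain
\[
\Gamma(\hat T,\nu)\big[Mw^++O(e^{-6\mu t})\big]-Qw^+
=O\big(\nu e^{\mu t}+\nu^{-2}e^{-5\mu t}+\nu^{-1}e^{-6\mu t}\big)
=O(e^{-\mu t}).
\]
With \eqref{est}, this gives $u_i=F_+(x_i^+-w^+)+O(e^{-\mu t})$. Therefore
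$x_i^+-w^+\to0$ and $u_i\to0$. As $A_-$ is Hurwitz, $x_i-w\to0$. This proves
(S1) and (S2).

\smallskip
Step 3) A root is necessary.

Let a protocol solve Problem \ref{p2}. Call a set of agents \emph{closed} if no
edge enters it from outside. By uniqueness of solutions, a closed set evolves
independently of the initial conditions of the other agents. If there is no
root, there are two disjoint nonempty closed sets. By (S2), we can initialize
them so that the states in one tend to zero and those in the other do not. This
violates (S1).

Now fix a root $r$ and a node $i$. Let $\mathcal{U}$ be the set of nodes with a
walk to $i$. It is closed and contains $r$ and $i$.

\smallskip
Step 4) If $A_+\neq0$, then (P$_2$) is necessary.

We use the shifting argument \cite{source,lucken,lundelius}. Suppose $0$ is not
in the affine hull of $S_i$. Then there is a $\delta\in\R^d$ with
$\alpha\T\delta=1$ for all $\alpha\in S_i$. For $j\in\mathcal{U}$, all
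$\alpha\in S_j$ give the same value $b_j=\alpha\T\delta$, as we see by
appending a fixed walk from $j$ to $i$. We have $b_r=0$, $b_i=1$, and
$\alpha_{lj}\T\delta=b_l-b_j$ for every edge $(j,l)$ in $\mathcal{U}$.

Fix $\theta\in\Theta$, and let $h$ be small enough that
$\theta+h\delta\in\Theta$. Given a solution $w$ of $\dot w=Aw$, take a
closed-loop solution $\xi_j=\col(x_j,\chi_j)$ for $\theta$ as in (S2). For a
fixed large $t_0$, the functions
\[
\tilde\xi_j(t)=\xi_j(t+t_0-hb_j),\qquad j\in\mathcal{U},
\]
solve the equations of $\mathcal{U}$ for the parameter $\theta+h\delta$. So
(S1), applied to agents $r$ and $i$, gives $w(t)-w(t-h)\to0$. As this holds for
all $w$, we have $e^{-A_+h}=I$ for all small $h$. Hence $A_+=0$.

\smallskip
Step 5) In case 1, (Z) is necessary.

Let $Av=\mathrm{i}\omega v$ with $v\neq0$ and $\omega>0$. Let $\beta\in S_i$,
and let $H\subset\Z^d$ be the group generated by the differences of points of
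$S_i$. Suppose $0$ is not an integer affine combination of points of $S_i$.
This means that $\beta\notin H$. Characters separate the points of the abelian
group $\Z^d/H$, and every character of $\Z^d$ has the form
$\alpha\mapsto e^{-\mathrm{i}\omega\alpha\T\theta}$ with $\theta\in\R^d$. So
for some $\theta$ this function is constant on $S_i$ and different from $1$
there. Adding a large integer multiple of $2\pi\kappa/\omega$, with
$\kappa\in\Theta\cap\Z^d$, we may assume $\theta\in\Theta$.

As in Step 4, for $j\in\mathcal{U}$ the function has a constant value $g_j$ on
$S_j$. We have $g_r=1$, $g_i\neq1$, and
$g_l=g_je^{-\mathrm{i}\omega\tau_{lj}}$ for every edge $(j,l)$ in
$\mathcal{U}$. Take any closed-loop solution, and add
$\operatorname{Re}(g_je^{\mathrm{i}\omega t}v)$ to $x_j$ for every
$j\in\mathcal{U}$. This changes no measurement $\zeta_{lj}$ in $\mathcal{U}$,
so we obtain another solution of the equations of $\mathcal{U}$. Applying (S1)
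to both gives $\operatorname{Re}\big((g_i-1)e^{\mathrm{i}\omega t}v\big)\to0$,
which is false.
\end{proof}

\begin{remark}
On a directed tree, the set $S_i$ of a non-root agent is a single nonzero
point, so (P$_2$) fails. Unless $A_+=0$, no protocol \eqref{prot} can remove
the lags in \cite{source}.
\end{remark}

\begin{remark}
The conditions are different. Take a complete directed graph on agents
$1,\ldots,m$, with $m\geq3$ and delay $\theta_1$ on every edge. Add an agent
$m+1$ that sends nothing and hears agent $l$ with delay $l\theta_2$, for
$l=1,\ldots,m$. For any root, $S_{m+1}$ lies on the $m$ lines $\R\times\{l\}$,
and the other sets $S_i$ lie on $\R\times\{0\}$. Each set contains all integer
points of its lines with first coordinate at least $2$. By Remark
\ref{rem-facts}(i), (P$_k$) holds exactly for $k\leq m$. Condition (E) fails.
Condition (Z) holds, because $2(2,1)-(4,2)=2(2,0)-(4,0)=0$. On this network,
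linear protocols synchronize chains of $k$ integrators exactly when $k\leq m$,
and never synchronize harmonic oscillators. Nonlinear protocols synchronize all
agents that satisfy Assumption \ref{ass}.
\end{remark}

\section{Synchronization without lag for two classes of networks}

\subsection{Strongly connected graphs}

Let $\Lambda\subset\Z^d$ be the group generated by the labels of the directed
cycles.

\begin{theorem}\label{thm-strong}
Consider a MAS \eqref{agent}, \eqref{zeta} satisfying Assumption \ref{ass},
with a strongly connected graph and any delay structure.
\begin{enumerate}
\item For any node $r$ and any $k\geq2$, \textup{(P$_k$)} holds if and only if
$\alpha_e\in\spn\Lambda$ for every edge $e$.
\item For any node $r$, each of \textup{(E)} and \textup{(Z)} holds if and only
if $\alpha_e\in\Lambda$ for every edge $e$.
\item If some linear protocol achieves synchronization without lag on a
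nonempty open subset of $\Theta$, then Problem \ref{p1} is solvable.
\end{enumerate}
\end{theorem}

\begin{proof}
A closed walk decomposes into cycles, and the label of a cycle is a difference
of labels of two closed walks at $r$. So $\Lambda=S_r-S_r$. Choose
$\beta_i\in S_i$, with $\beta_r=0$. Appending a fixed walk from $i$ to $r$
shows that $S_i\subset\beta_i+\Lambda$. Consequently
\begin{equation}\label{cob}
\alpha_{ij}\in\beta_i-\beta_j+\Lambda\quad\text{for every edge }(j,i).
\end{equation}
So all $\alpha_e$ lie in $\Lambda$ if and only if all $\beta_i$ do, and the
same is true for $\spn\Lambda$.

1) (P$_k$) implies (P$_2$), which gives $0\in\beta_i+\spn\Lambda$. Conversely,
if $\beta_i\in\spn\Lambda=\spn S_r$ for all $i$, then (P$_k$) holds by Remark
\ref{rem-facts}(i) and (ii).

2) (E) implies (Z), which gives $0\in\beta_i+\Lambda$. Conversely, let
$\beta_i=p_i-q_i$ with $p_i,q_i\in S_r$. Then $p_i=q_i+\beta_i\in S_i$, so
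$p_1+\cdots+p_N$ lies in every $S_i$.

3) If $A_+$ is nilpotent, Step 2 of the proof of Theorem \ref{thm-lin} applies
unchanged and gives (P$_k$). Otherwise let $\lambda\neq0$ be an eigenvalue of
$A_+$. We show that all edge labels lie in $\Lambda$.

Replace $e^{-s\alpha_e\T\theta}$ in $\Delta$ by the monomial $z^{\alpha_e}$,
with $z\in(\C\setminus\{0\})^d$. This defines rational matrices
$\hat R_{ij}(s,z)$ with $R_{ij}(s,\theta)=\hat R_{ij}(s,e^{-s\theta})$, where
the exponential is taken entrywise. Let $m$ be the smallest integer such that
no entry of any $(s-\lambda)^m\hat R_{ij}$ has a reduced denominator divisible
by $s-\lambda$. Let $P_{ij}(z)$ be the value of $(s-\lambda)^m\hat R_{ij}$ at
$s=\lambda$. These rational matrices are not all zero.

Distinct exponentials are linearly independent. So a nonzero polynomial in $z$
cannot vanish at $z=e^{-\lambda\theta}$ for all $\theta$ in an open set. For
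$\theta$ in a dense open set we therefore have
$(s-\lambda)^mR_{ij}(s,\theta)\to P_{ij}(e^{-\lambda\theta})$ as
$s\to\lambda$. Lemma \ref{lem-poles}(b) now gives $m\geq1$, and Lemma
\ref{lem-poles}(a) shows that $P_{ij}$ does not depend on $i$. Choose $r$ with
$P_{rr}\neq0$, and define the $\beta_i$ for this $r$.

Suppose $\beta_i\notin\Lambda$. Taking a character of $\Z^d/\Lambda$, we find
$g\in(\C\setminus\{0\})^d$ with $g^\alpha=1$ for $\alpha\in\Lambda$ and
$g^{\beta_i}\neq1$. By \eqref{cob}, replacing $z$ by the entrywise product $gz$
conjugates $\Delta$ by $\diag(g^{\beta_j}I)$. Hence
\[
P_{ir}(gz)=g^{\beta_i}P_{ir}(z),\qquad P_{rr}(gz)=P_{rr}(z).
\]
This contradicts $P_{ir}=P_{rr}\neq0$. So (E) holds by part 2, and Theorem
\ref{thm-lin} completes the proof.
\end{proof}

\begin{remark}
On a strongly connected graph, a uniform delay always satisfies the real
condition of part 1. It satisfies the integer condition of part 2 exactly when
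the cycle lengths have greatest common divisor one, which is the rule found for
chaotic units in \cite{kanter}. Symmetric delays with one parameter per link
satisfy the real condition, since each delay is half a round trip. They violate
the integer condition, since modulo $2$ the group $\Lambda$ becomes the cycle
space of the undirected graph, which contains no single link.
\end{remark}

\subsection{Summed measurements with uncertain weights}

Much of the literature assumes that agent $i$ receives only the sums
\begin{equation}\label{sums}
\sum_ja_{ij}\big[y_i(t)-y_j(t-\tau_{ij})\big],\qquad
\sum_ja_{ij}\big[\chi_i(t)-\chi_j(t-\tau_{ij})\big],
\end{equation}
where the protocol states have a common dimension and the positive edge weights
$a=(a_{ij})$ are not known exactly. Let $Y(a)$ be the $N\times d$ matrix with
rows $\sum_ja_{ij}\alpha_{ij}\T$. Then $Y(a)\theta$ lists the weighted delays
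$\sum_ja_{ij}\tau_{ij}$ of the agents. For symmetric delays on a connected
graph with $N\geq3$, for example, $Y(a)$ has rank at least two.

\begin{theorem}\label{thm-sum}
Consider agents \eqref{agent} satisfying Assumption \ref{ass}, and a protocol
in which $\dot\chi_i$ and $u_i$ are fixed linear functions of $\chi_i$ and the
signals \eqref{sums}. Suppose it achieves synchronization without lag for all
$(a,\theta)$ in a nonempty open set on which $Y(a)$ has rank at least two. Then
$A_+=0$.
\end{theorem}

\begin{proof}
The closed loop has the form \eqref{cl}. Block $(i,i)$ of $\Delta$ depends on
the parameters only through $\sum_ja_{ij}$. For $j\neq i$, block $(i,j)$ is
$a_{ij}e^{-s\tau_{ij}}$ times a constant matrix. Lemma \ref{lem-poles} holds,
with the same proof, for the parameter $(a,\theta)$. Let $\lambda$ be an
eigenvalue of $A_+$, and work at the point given by part (c) of that lemma.

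By parts (a) and (b), there is a node $r$ with $R_{ir}\neq0$ for all $i$. It is
a root by \eqref{series}, so $L$ has rank $N-1$. The ranges of $L$ and $Y(a)$
therefore share a nonzero vector. Choose $\delta\in\R^d$ and $b\in\R^N$ with
$Y(a)\delta=-Lb\neq0$, and put
\[
\gamma_{ij}=a_{ij}\big(\alpha_{ij}\T\delta+b_i-b_j\big),\qquad
\mathcal{D}=\delta\T\partial_\theta+s\sum_{(j,i)}\gamma_{ij}\,
\partial_{a_{ij}} .
\]
Then $\sum_j\gamma_{ij}=0$ for every $i$. So at the chosen point, $\mathcal{D}$
annihilates $\sum_ja_{ij}$ and multiplies $a_{ij}e^{-s\tau_{ij}}$ by
$s(b_i-b_j)$. With $J=\diag(b_iI)$, this says
$\mathcal{D}\Delta=s(J\Delta-\Delta J)$. Hence
$\mathcal{D}R_i=s(b_iR_i-R_iJ)$, and
\[
s(b_i-b_j)R_i=\mathcal{D}(R_i-R_j)-s(R_i-R_j)(b_jI-J).
\]
The right side has no pole at $\lambda$, by parts (a) and (c). Since $Lb\neq0$,
there are $i,j$ with $b_i\neq b_j$, and then $sR_i$ has no pole at $\lambda$.
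By part (b), $\lambda=0$ and all its Jordan blocks have size one. Thus $A_+=0$.
\end{proof}

\end{document}
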